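\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\bits}{\{0,1\}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\EasyNP}{\mathsf{DistNP}\subseteq\mathsf{AvgP}}
\newcommand{\EasyS}{\mathsf{Dist}\Sigma_2^p\subseteq\mathsf{AvgP}}
\newcommand{\Guess}{\textnormal{\textsc{Guess}}}
\newcommand{\Code}{\textnormal{\textsc{Code}}}
\newcommand{\Jump}{\textnormal{\textsc{Jump}}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\Chk}{\mathsf{Check}}

\title{The Power of Optimization in Online Learning\\ When the Average Case Is Easy}
\author{Claude}
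\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An offline optimization oracle brings the time needed for vanishing regret with $N$ experts down to $\widetilde\Theta(\sqrt N)$, and no further (Hazan and Koren, 2016). The lower bound uses a random table of losses. We ask what it takes for such a bound to hold when the losses are computed by small circuits, and show that it takes average-case hardness. If the second level of the polynomial hierarchy is easy on average, then a deterministic algorithm that sees only losses and leaders attains vanishing regret against every adversary in time $N^{o(1)}$. The same bound follows for zero-sum games with best-response oracles, and for every local search problem with $N$ candidate solutions.

For local search along a single verifiable line, the time drops to $2^{m^{o(1)}}$ on inputs of length $m$. This covers P-matrix linear complementarity. If the line exists on every input, it suffices that $\NP$ be easy on average. In contrapositive form these results are new worst-case to average-case reductions. The best previous bound for these search problems under the same hypotheses was Hirahara's $2^{O(m/\log m)}$.
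\end{abstract}

\section{Introduction}

A recurring goal in online learning is to turn a good offline optimizer into a good online learner. For linear losses this can be done \citep{KV05}. For general losses, \citet{HK16} settled the black-box version of the problem: with $N$ experts and an oracle that returns the best expert in hindsight, vanishing regret takes $\widetilde\Theta(\sqrt N)$ time. Their algorithm guesses about $\sqrt N$ experts at random and tracks the leaders from there on, much as the algorithm of \citet{Ald83} does for local search. Their lower bound hides a chain of ever better experts at random positions in the table of losses.

In applications, $N$ is exponentially large and there is no table. An expert is a string of $n=\log_2N$ bits, and its loss is computed by a program. A superpolynomial lower bound against learners that can read this program would separate $\mathsf P$ from $\NP$, so any such bound must rest on an assumption. The classical one is cryptographic \citep{Blu94}. But cryptography concerns random instances, while regret is a worst-case guarantee, with both the losses and their order chosen by an adversary. One might expect the barrier to survive even in the world that \citet{Imp95} calls Heuristica, where hard instances exist but cannot be generated efficiently. We therefore ask: \emph{What kind of hardness stands between optimization and online learning? Can the $\sqrt N$ barrier hold if the average case is easy?}

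We show that it cannot. If $\Sigma_2^p$, the second level of the polynomial hierarchy, is easy on average, then vanishing regret is attainable in time $N^{o(1)}$. This holds for all losses with polynomial-size circuits and against every adversary. The algorithm is deterministic, never looks at the circuits, and uses the optimizer only to learn the current leader. Its main idea is to \emph{learn from the leaders how to guess}. It compresses the recent leaders and finds new experts by decoding other codewords.

The hypothesis is widely believed to be false, so the force of the theorem lies in its contrapositive. A lower bound of $N^{\delta}$ for explicit losses, for any $\delta>0$, implies average-case hardness in the polynomial hierarchy. Deriving average-case hardness from worst-case hardness is a central problem of complexity theory, and the link between learning and local search lets us make progress on it. We prove that exponential worst-case hardness of local search, measured in the length of a \emph{solution}, makes $\Sigma_2^p$ hard on average.

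We then go much further for local search along a single verifiable line. Here a worst-case lower bound of $2^{m^{\gamma}}$, for any $\gamma>0$, is already enough. It yields average-case hardness of $\NP$ itself when the line exists on every input.

\subsection{Related Work}

\paragraph{Oracle-efficient online learning.}
Positive results avoid the bound of \citet{HK16} by assuming more structure. Examples are implementable perturbations \citep{Dud20}, bounded Littlestone dimension \citep{AHR26}, and stochastic or smoothed inputs \citep{BH26,VBRS26}. We assume only that the losses have small circuits, and make a complexity hypothesis instead. On the negative side, \citet{Blu94} used one-way functions to separate offline from online learning. Our result points in the converse direction.

\paragraph{Worst-case versus average-case complexity.}
Classical reductions exploit special structure, such as that of lattices \citep{Ajt96} or zero knowledge \citep{Ost91}. The closest work to ours is the general theorem of \citet{Hir21}. On inputs of length $m$, it gives time $2^{O(m/\log m)}$ for $\mathsf{UP}$ if $\NP$ is easy on average, and for the polynomial hierarchy if the hierarchy is easy on average. See \citet{GK22} and \citet{GKLO22} for simplifications and extensions, and \citet{GHLLO26} for a recent account. \citet{CHV22} reach $2^{\widetilde O(\sqrt m)}$ under the stronger hypothesis of quasi-linear average time. \citet{HN21} show that Hirahara's bound is essentially optimal for relativizing proofs.

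For a search problem with $n$-bit solutions, Hirahara's bound is no better than exhaustive search once $m\ge n\log n$. For local search we obtain $2^{O(n/\log n)}$ for every $m=\poly(n)$. For lines we replace the exponent $m/\log m$ by $m^{o(1)}$.

Our compression lemma is built from known parts: Hirahara's direct product reconstruction and language compression, the isolation of \citet{VV86}, and a hybrid argument like the one used for learning in Heuristica by \citet{HN21}. The use of a tower of polynomial time bounds also goes back to \citet{Hir21}. What is new is the way leaders drive the recursion, and the shortening of lines in Section~\ref{sec:lines}.

\paragraph{Local search and verifiable lines.}
The class $\mathsf{PLS}$ is due to \citet{JPY88}. The sink-of-verifiable-line problem \citep{AKV04,BPR15} underlies many cryptographic hardness proofs for equilibria and local optima. Encoding a recursion as a line is a known device \citep{CHKPRR19,BG20,HMR23}. \citet{HNY17} derive hardness of total search problems from average-case hardness of $\NP$. We go from total search to average-case hardness.

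\section{Formal Setup and Statement of Results}

The experts are the $N=2^n$ strings in $\bits^n$. On round $t$ the player announces a distribution $p_t$ over experts, given as a list of atoms. The adversary sees $p_t$ and chooses a loss function $f_t:\bits^n\to[0,1]$. The player can then evaluate $f_t$ at any expert, and is told a \emph{leader}
\[
x_t^*\in\arg\min_x\sum_{u\le t}f_u(x).
\]
One call to an optimization oracle supplies a leader. Writing $f_t(p_t)$ for the expected loss, the average regret after $T$ rounds is $\frac1T\sum_t\big(f_t(p_t)-f_t(x_T^*)\big)$. The size of a circuit is its number of gates, and logarithms are base two.

\begin{definition*}[explicit losses]
The losses are \emph{$m$-explicit}, for $m\ge\max\{n,2\}$, if each $f_t$ is computed, in binary, by a Boolean circuit of size at most $m$. The player is given $m$, but not the circuits.
\end{definition*}

We use the standard notion of errorless average-case polynomial time \citep{BT06}.

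\begin{definition*}[easy on average]
For a class $\mathsf C$, the hypothesis $\mathsf{DistC}\subseteq\mathsf{AvgP}$ says the following. For every language in $\mathsf C$ and every polynomial-time samplable ensemble $(\mathcal D_i)$, there is a deterministic algorithm that, given $i$, $\delta$ and a string in the support of $\mathcal D_i$, runs in time $\poly(i,1/\delta)$ and outputs either the correct answer or $\bot$. It outputs $\bot$ with probability at most $\delta$ under $\mathcal D_i$.
\end{definition*}

Note that $\EasyS$ implies $\EasyNP$.

\subsection{Main Results}

\begin{theorem}\label{thm:online}
Assume $\EasyS$. There are a constant $C$ and a deterministic algorithm with the following guarantee. For every $\eps\in(0,\frac12]$ and every integer $J\ge1$, on $m$-explicit losses chosen by any adversary, it attains average regret at most $\eps$ after $T\le(m/\eps)^{C^J}$ rounds, in total time
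\begin{equation}\label{eq:time}
N^{C/J}\,(m/\eps)^{C^J}.
\end{equation}
\end{theorem}

Thus, for each fixed $\delta>0$, polynomially many rounds and oracle calls suffice, with time $N^\delta\poly(m/\eps)$. If $m/\eps\le\poly(n)$, taking $J$ to be a small multiple of $\log n$ gives time $2^{O(n/\log n)}=N^{O(1/\log\log N)}$.

Some hypothesis is needed, as the following example in the spirit of \citet{Blu94} shows. Let an expert be a pair $(i,\sigma)$, with loss $0$ on round $t$ if $i\ge t$ and $\sigma$ is a valid signature on $i$, and loss $1$ otherwise. The pair $(t,\sigma_t)$, with $\sigma_t$ a signature on $t$, is a leader after round $t$. To incur loss $0$, the player must forge a signature. So signatures with linear length and exponential security force time $N^{\Omega(1)}$, even if the player reads the circuits.

\subsection{Zero-sum Games and Local Search}

In a zero-sum game $G\in[0,1]^{N\times N}$ the row player minimizes. A value oracle returns entries of $G$. A best-response oracle for either player returns an optimal pure reply to a mixed strategy given as a list.

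\begin{theorem}\label{thm:games}
Assume $\EasyS$. If the columns of $G$ are $m$-explicit, then with value and best-response oracles an $\eps$-equilibrium can be found deterministically within the time bound \eqref{eq:time}, for a suitable constant $C$.
\end{theorem}

An instance of \emph{local search} consists of circuits $\phi:\bits^n\to\mathbb N$ and $S:\bits^n\to\bits^n$ of total size $m\ge n$. The task is to find $x$ with $\phi(S(x))\le\phi(x)$. Every problem in $\mathsf{PLS}$ with $n$-bit solutions takes this form, with the same $n$.

\begin{theorem}\label{thm:pls}
Assume $\EasyS$. For a constant $C$ and every $J\ge1$, local search can be solved deterministically in time $2^{Cn/J}m^{C^J}$. For $m=\poly(n)$ it can be solved in time $2^{O(n/\log n)}$.
\end{theorem}

Our last result concerns instances that consist of one path.

\begin{definition*}[line]
A \emph{line} of length $\Lambda$ is a sequence of strings $x_0,\dots,x_\Lambda$ with three procedures. The first outputs $x_0$. The second, $\Next(i,x_i)$, outputs $x_{i+1}$. The third, $\Chk(i,x)$, accepts if and only if $x=x_i$. The \emph{cost} of the line is a bound on their running times.

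A \emph{line problem} is given by a polynomial $\lambda$ and three polynomial-time procedures with an additional input $z$. The input is \emph{valid} if the procedures define a line of length $2^{\lambda(|z|)}$, and the task is then to output the last string. The problem is \emph{total} if every input is valid.
\end{definition*}

\begin{theorem}\label{thm:lines}
If $\EasyNP$, every total line problem can be solved deterministically in time
\[
\exp\big(2^{O(\sqrt{\log|z|})}\big)=2^{|z|^{o(1)}}.
\]
If $\EasyS$, the same holds for every line problem on its valid inputs.
\end{theorem}

Line problems include finding the sink of a unique sink orientation given by a circuit, and hence P-matrix linear complementarity. Total line problems include all downward self-reducible problems in $\mathsf{TFUP}$, the total search problems with unique, efficiently checkable solutions. We recall both facts in Section~\ref{sec:lines}. Taking contrapositives gives the following.

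\begin{corollary}
In each case below, the lower bound is for deterministic algorithms in the worst case.
\begin{enumerate}[nosep,label=(\roman*)]
\item If, for some $\delta>0$, local search has no algorithm with time $2^{\delta n}\poly(m)$, then $\mathsf{Dist}\Sigma_2^p\not\subseteq\mathsf{AvgP}$.
\item If, for some $\gamma>0$, P-matrix linear complementarity has no algorithm with time $O(2^{m^\gamma})$ on inputs of length $m$, then $\mathsf{Dist}\Sigma_2^p\not\subseteq\mathsf{AvgP}$.
\item If some downward self-reducible problem in $\mathsf{TFUP}$ satisfies the lower bound in (ii), then $\mathsf{DistNP}\not\subseteq\mathsf{AvgP}$.
\end{enumerate}
\end{corollary}

We do not obtain polynomial time in any of these theorems. We also do not know whether $\Sigma_2^p$ can be replaced by $\NP$ in Theorems~\ref{thm:online}--\ref{thm:pls}.

\subsection{Overview of the Approach and Techniques}

The hypothesis gives us one tool. Suppose that an adversary shows us elements of an unknown set of at most $2^s$ strings that has a small circuit. Then we can learn to encode these elements in about $s$ bits, making only polynomially many mistakes. The set and the order of its elements are both worst-case. The average-case algorithm is applied only to hash values of the elements.

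Now recall the role of guessing in the algorithm of \citet{HK16}. A player who competes with $W$ random experts can be beaten badly by only about $N/W$ experts. If regret keeps growing, the leaders must be among them. Our first observation is that this set of exceptional experts has a small circuit, since a short sample of past rounds identifies it. So we can learn to encode the leaders in about $n-\log W$ bits.

We then guess again, this time among the \emph{codewords}. If regret still grows, the leaders lie in the set of experts that the code compresses and that beat all the new guesses. This set has about $N/W^2$ members, and it too has a small circuit. After $J$ repetitions with $W\approx N^{1/J}$ no experts are left. Each repetition raises the circuit size to a constant power, which accounts for the second factor in \eqref{eq:time}. The player does not know when regret will grow, so she starts a compressor for every level on every round.

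For lines we use the tool differently. The number of mistakes depends on the length of a \emph{description} of the set, and not on the time needed to recognize it. A set of $B$ equally spaced points on a line has a description whose length is independent of $B$. Hence all but a few of $B$ consecutive jumps can be predicted, and we recurse only on the failures. The resulting computation can itself be checked, so it is a new and much shorter line. We repeat the construction on that line, with a larger $B$ each time.

\section{Algorithms for Explicit Losses}

Throughout Sections~3.1 and~3.2 we assume $\EasyS$.

\subsection{The Guess Algorithm}

We need the following consequence of the pseudorandom generator of \citet{BFP05}.

\begin{fact}\label{fact:hit}
If $\EasyNP$, then a list $\mathcal H_M\subseteq\bits^M$ with the following property can be computed in time $\poly(M)$. Every circuit with at most $M$ gates and inputs that accepts at least a $1/M$ fraction of its inputs accepts a prefix of some string in $\mathcal H_M$.
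\end{fact}

Fix a universal machine $U$. A \emph{family} is a tuple $\theta=(\pi,n,d,s,m)$, where $\pi$ is a program and $\max\{2,n,d,s,2^{|\pi|}\}\le m$. It defines the sets
\[
X_z=\{x\in\bits^n: U(\pi,z,x)\text{ accepts within $m$ steps}\},\qquad z\in\bits^d .
\]
A \emph{code} of length $b$ is a pair of circuits $E:\bits^n\to\bits^b$ and $D:\bits^b\to\bits^n$. It \emph{compresses} $x$ if $D(E(x))=x$. The next lemma is proved in Section~\ref{sec:code}.

\begin{lemma}\label{lem:code}
Under either hypothesis below there is a deterministic algorithm $\Code$ that takes a family $\theta$ and a list of at most $d+1$ strings, runs in time $m^{O(1)}$, and returns a code of length $s+O(\log m)$. The constants do not depend on $\theta$. Suppose that
\begin{enumerate}[nosep,label=(\roman*)]
\item $\EasyS$ and $|X_z|\le2^s$, or
\item $\EasyNP$ and $|X_{z'}|\le2^s$ for all $z'\in\bits^d$.
\end{enumerate}
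Then for every $x_1,\dots,x_{d+2}\in X_z$ there is an $i$ such that $\Code(\theta;x_1,\dots,x_{i-1})$ compresses $x_i$.
\end{lemma}

The algorithm $\Code$ is not given $z$. In this section we take $\pi$ to be a circuit evaluator. The sets with circuits of size $m\ge n$ then belong to one family $\theta$, with description length $d=O(m\log m)$ and time bound $m^{O(1)}$. Algorithm~1 applies $\Code$ to this family and decodes a hitting set.

\begin{framed}
\noindent\textbf{Algorithm 1: $\Guess$.} \textbf{Parameters:} $s$, $m$, $W$, with $0\le s\le n\le m$.
\begin{enumerate}[nosep]
\item Keep a list, initially empty. Let $(E,D)$ be the output of $\Code$ on this list, and let $F$ be the set of strings it compresses.
\item Let $M=Wm^{c_1}$, for a large constant $c_1$. Publish the set $P$ of \emph{guesses} $D(w)$, where $w$ ranges over the prefixes of codeword length of the strings in $\mathcal H_M$.
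\item A string $x\notin F$ fed to the algorithm is a \emph{mistake}. On a mistake, unless the list already has $d+1$ entries, append $x$ and recompute $F$ and $P$.
\end{enumerate}
\end{framed}

\begin{lemma}\label{lem:guess}
There is an integer constant $c\ge2$ such that $\Guess(s,m,W)$ has these properties.
\begin{enumerate}[nosep,label=(\alph*)]
\item The set $F$ has a circuit of size $m^c$. Initialization and each update take time $(mW)^c$.
\item If all strings fed so far lie in a set of at most $2^s$ strings with a circuit of size $m$, then there have been at most $m^c$ mistakes.
\item If a set $B$ has a circuit of size $m$ and $B\cap P=\emptyset$, then $|B\cap F|\le2^s/W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. Lemma~\ref{lem:code}(i) bounds the number of mistakes by $d+1$, which gives (b). For (c), let $b$ be the length of the code. If $c_1$ is large enough, then $2^b\le2^sm^{c_1}$, and the test ``$D(w)\in B$'' has a circuit with at most $M$ gates and inputs. This circuit rejects the hitting set, so it accepts fewer than $2^b/M\le2^s/W$ words. The map $E$ sends $B\cap F$ injectively into those words.
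\end{proof}

\subsection{Main Algorithm}

We may assume that $\eps$ is a power of $\frac12$. Set $w=\lfloor n/J\rfloor+1$ and $W=2^w\le2N^{1/J}$, and let
\[
s_j=n-jw,\qquad \eps_j=\tfrac12\,8^{-j}\eps,\qquad \eta=\eps_J/4 .
\]
Note that $s_J<0$. Let $m_0$ be the least power of two that is at least $(m/\eta)^{c_0}$, for a large constant $c_0$. With $c$ as in Lemma~\ref{lem:guess}, define
\[
m_{j+1}=m_j^{c+1},\qquad T_J=m_J,\qquad T_j=m_{j+1}T_{j+1},\qquad T=T_0 .
\]
Then $T\le m_J^{J+1}=(m/\eps)^{2^{O(J)}}$. Since $J+1\le1/\eta$ and $c_0$ is large,
\begin{equation}\label{eq:log}
\ln(NT)\le n+(J+1)\ln m_J\le\eta\,m_J .
\end{equation}

Algorithm~2 combines the guesses by a standard sleeping-experts update \citep{FSSW97,BM07}. Rounding the player's loss keeps the weights short.

\begin{framed}
\noindent\textbf{Algorithm 2: Learning from leaders.} For $t=1,\dots,T$:
\begin{enumerate}[nosep]
\item For each $j\ge0$ with $s_j\ge0$, start a new instance of $\Guess(s_j,m_j,W)$.
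\item Let $Q_{t-1}$ be the union of the current guesses of all instances. For each $x\in Q_{t-1}$, create a new \emph{copy} of $x$ with weight $1$.
\item Play $p_t$, where $p_t(x)$ is proportional to the total weight of all copies of $x$.
\item Let $a_t$ be $f_t(p_t)$ rounded down to a multiple of $\eta$, and put $r_t(x)=a_t-f_t(x)$. Multiply the weight of every copy of every $x$ by $1+\eta r_t(x)$.
\item Feed the leader $x_t^*$ to all instances.
\end{enumerate}
\end{framed}

For the analysis, write
\[
R(x;u,v)=\sum_{t=u+1}^v r_t(x),\qquad \Psi_t=\max_xR(x;0,t).
\]
The maximum is attained at $x_t^*$, and $\Psi_0=0$. The \emph{rise} of an interval of rounds $(u,v]$ is $\Psi_v-\Psi_u$. Since $|r_t|\le1$ and $R(x_t^*;0,u)\le\Psi_u$, we have
\begin{equation}\label{eq:rise}
|\Psi_t-\Psi_{t-1}|\le1,\qquad R(x_t^*;u,t)\ge\Psi_t-\Psi_u\quad\text{for }u\le t .
\end{equation}

We first check that the player competes with each guess from the moment it is made.

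\begin{lemma}\label{lem:weights}
If $x\in Q_u$ and $u\le v\le T$, then $R(x;u,v)\le\eta(v-u)+m_J$.
\end{lemma}

\begin{proof}
Because $a_t\le f_t(p_t)$, step~4 never increases the total weight. At most $NT$ copies are created, so no weight exceeds $NT$. After round $v$, the copy of $x$ created on round $u+1$ has weight $\prod_{t=u+1}^v(1+\eta r_t(x))$. Take logarithms and use $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$. This gives $\eta R(x;u,v)-\eta^2(v-u)\le\ln(NT)$, and \eqref{eq:log} completes the proof.
\end{proof}

Call an interval \emph{$j$-bad} if it has length $T_j$, its rise is at least $\eps_jT_j$, and the leaders of its rounds all lie in a set of at most $2^{s_j}$ experts that has a circuit of size $m_j$. The next lemma is the core of the argument.

\begin{lemma}\label{lem:zoom}
If $s_j\ge0$, then every $j$-bad interval contains a $(j+1)$-bad interval.
\end{lemma}

\begin{proof}
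Let $I$ be $j$-bad. Put $\alpha=\eps_j/2$, $\tau'=T_{j+1}$ and $\tau=16\tau'/\alpha$. Since $j<J$, we have $\alpha\ge16\eta$. The numbers $\tau'$, $\tau$ and $T_j$ are powers of two.

\emph{Step 1: a block without mistakes.}
Consider the instance of $\Guess(s_j,m_j,W)$ started on the first round of $I$. By Lemma~\ref{lem:guess}(b), it makes at most $m_j^c$ mistakes during $I$. Split $I$ into blocks of length $\tau$. As $m_j\ge16/\alpha^2$, their number is
\[
T_j/\tau=\alpha m_{j+1}/16\ge m_j^c/\alpha .
\]
By \eqref{eq:rise}, the blocks that contain a mistake have total rise at most $m_j^c\tau\le\alpha T_j$. The others therefore have total rise at least $\alpha T_j$, and one of them, say $(u,u+\tau]$, has rise at least $\alpha\tau$. The sets $F$ and $P$ of our instance do not change during this block. All leaders of the block lie in $F$, and $P\subseteq Q_u$.

\emph{Step 2: a sub-block whose leaders beat the guesses.}
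Consider the grid $u,u+\tau',\dots,u+\tau$. Let $v_0$ be the first grid point such that
\begin{equation}\label{eq:high}
\Psi_v-\Psi_u\ge\alpha\tau/2
\end{equation}
holds at all grid points $v\ge v_0$. It exists because \eqref{eq:high} holds at $u+\tau$, and it exceeds $u$. The preceding grid point violates \eqref{eq:high}, so $\Psi_{v_0}-\Psi_u<\alpha\tau/2+\tau'\le3\alpha\tau/4$. Hence $(v_0,u+\tau]$ has rise more than $\alpha\tau/4$. It consists of at most $\tau/\tau'$ grid intervals, so one of them, $I'=(v,v+\tau']$, has rise at least $\alpha\tau'/4=\eps_{j+1}T_{j+1}$.

For $t\in I'$, inequalities \eqref{eq:rise} and \eqref{eq:high} give
\[
R(x_t^*;u,v)\ \ge\ \Psi_t-\Psi_u-\tau'\ \ge\ \alpha\tau/2-2\tau'\ =\ 3\alpha\tau/8 .
\]
For $x\in P$, Lemma~\ref{lem:weights} and $m_J\le\tau'$ give
\[
R(x;u,v)\ \le\ \eta\tau+\tau'\ \le\ \alpha\tau/8 .
\]

\emph{Step 3: a small circuit for the leaders.}
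Since $0<v-u\le\tau$, the average of $r_t(x)$ over $t\in(u,v]$ is larger by at least $\alpha/4$ when $x$ is a leader of $I'$ than when $x\in P$. By Hoeffding's inequality and a union bound over the $N$ experts, some multiset of $O(n/\alpha^2)$ rounds estimates this average to within $\alpha/16$ for all experts at once. Compare the estimate with a suitable multiple of $\alpha/16$. This defines a set $B$ that contains the leaders of $I'$ and is disjoint from $P$. The losses are $m$-explicit and each $a_t$ is a multiple of $\eta$, so $B$ has a circuit of size $(m/\eta)^{O(1)}\le m_0$. The circuit is used only in the analysis.

The leaders of $I'$ lie in $B\cap F$. By Lemma~\ref{lem:guess}(c), this set has at most $2^{s_j}/W=2^{s_{j+1}}$ members. It has a circuit of size $m_j^c+m_0+1\le m_{j+1}$. Thus $I'$ is $(j+1)$-bad.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Suppose that $\Psi_T\ge\eps_0T$. Then $(0,T]$ is $0$-bad, with $\bits^n$ as its set. Repeated use of Lemma~\ref{lem:zoom} yields a $j$-bad interval for the first $j$ with $s_j<0$, and this $j$ is at most $J$. The leaders of that interval lie in a set with fewer than one member, which is impossible. Hence $\Psi_T<\eps T/2$. Rounding changes the regret by at most $\eta T$, so the average regret is at most $\eps$.

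There are at most $JT$ instances of $\Guess$. On each round, each of them spends time at most $(m_JW)^c$ per operation and contributes at most that many copies. Every weight has $O(T(m+\log\frac1\eta))$ bits. The total time is therefore $(WT)^{O(1)}$, which is at most \eqref{eq:time} for a suitable $C$.
\end{proof}

\subsection{Learning to Compress}\label{sec:code}

It remains to prove Lemma~\ref{lem:code}. We use the theorem of \citet{GL89} in the following form.

\begin{fact}\label{fact:gl}
There is a randomized algorithm that, given a circuit $A:\mathbb F_2^n\to\mathbb F_2$ and $\gamma>0$, runs in time $\poly(|A|,n,1/\gamma)$ and outputs one string. Every $x$ with $\Pr_h[A(h)=\langle h,x\rangle]\ge\frac12+\gamma$ is output with probability at least $1/\poly(n/\gamma)$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Let $k=d+2$ and $r=s+\lceil\log(8k)\rceil$. A \emph{record} is a tuple $(H,v,g,\beta)$ with $H\in\mathbb F_2^{r\times n}$, $v\in\mathbb F_2^r$, $g\in\mathbb F_2^n$ and $\beta\in\mathbb F_2$. A string $x$ \emph{fits} the record if $Hx=v$ and $\langle g,x\rangle=\beta$. To \emph{plant} $x$ is to choose $H$ and $g$ uniformly, and then choose $v$ and $\beta$ so that $x$ fits.

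\emph{A test.}
Let $\mathcal L_\theta$ consist of the $k$-tuples of records for which there is a $z'\in\bits^d$ such that each record is fit by some $x\in X_{z'}$. In case (i) we also require that this $x$ be the only member of $X_{z'}$ with $Hx=v$. Encode $\theta$ by an integer between $m$ and $m^{O(1)}$, and write it in unary. The sets $\mathcal L_\theta$ then form a single language, which is in $\Sigma_2^p$ in case (i) and in $\NP$ in case (ii).

For a fixed $z'$, a uniform record meets the requirement with probability at most $\frac12$. In case (i) this holds because $H$, $v$ and $g$ leave at most one acceptable value of $\beta$, however large $X_{z'}$ is. In case (ii) the probability is at most $2^s/2^{r+1}$. So $\mathcal L_\theta$ has density at most $2^d2^{-k}=\frac14$.

Apply the hypothesis to this language, with uniform records and $\delta=\frac14$. Let the test $\mathcal T$ accept unless the resulting algorithm answers ``no''. Then $\mathcal T$ runs in time $m^{O(1)}$, accepts all of $\mathcal L_\theta$, and accepts a uniform tuple with probability at most $\frac12$.

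\emph{A hybrid argument.}
Let $p(x_1,\dots,x_i)$ be the probability that $\mathcal T$ accepts when $x_1,\dots,x_i$ are planted independently in the first $i$ records and the other records are uniform. For the empty list, $p\le\frac12$. Now let $x_1,\dots,x_k\in X_z$. In case (ii) the planted tuple always lies in $\mathcal L_\theta$. In case (i) it does so unless some $x_i$ collides, under its matrix $H$, with another member of $X_z$. This has probability at most $k2^{s-r}\le\frac18$. Hence $p(x_1,\dots,x_k)\ge\frac78$, and for some $i$ the string $x=x_i$ satisfies
\begin{equation}\label{eq:gap}
p(x_1,\dots,x_{i-1},x)-p(x_1,\dots,x_{i-1})\ \ge\ \gamma:=\frac1{4k}.
\end{equation}
It suffices to construct, from $\theta$ and $x_1,\dots,x_{i-1}$ alone, a code that compresses every $x$ satisfying \eqref{eq:gap}.

\emph{Reconstruction.}
View the $i$th record as $\rho=r+1$ vectors $h_1,\dots,h_\rho$ and bits $b_1,\dots,b_\rho$. We can sample all the other records ourselves. Let $q_l$ be the acceptance probability when $b_{l'}=\langle h_{l'},x\rangle$ for $l'\le l$ and the later bits are uniform. By \eqref{eq:gap}, some $l$ has $q_l-q_{l-1}\ge\gamma/\rho$.

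For this $l$, fix at random the other records, the vectors $h_{l'}$ for $l'\ne l$, and the bits $b_l,\dots,b_\rho$. Take as \emph{advice} the bits $b_{l'}=\langle h_{l'},x\rangle$ for $l'<l$. Define $A(h)$ by running $\mathcal T$ with $h_l=h$, and returning $b_l$ on acceptance and $1-b_l$ on rejection. This is the next-bit predictor of \citet{Yao82}. Over $h$ and the fixed choices together, $A(h)=\langle h,x\rangle$ with probability $\frac12+q_l-q_{l-1}$. So with probability at least $\gamma/\rho$ over the fixed choices, $A$ has advantage at least $\gamma/(2\rho)$. Fact~\ref{fact:gl} then recovers $x$ with probability $m^{-O(1)}$.

Let $\omega$ collect a random guess of $l$, the fixed choices, and the coins used in Fact~\ref{fact:gl}. We have described an advice map $e_\omega:\bits^n\to\bits^r$, padded with zeros, and a decoder $d_\omega$. Both run in time $m^{O(1)}$, and every $x$ satisfying \eqref{eq:gap} has
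\[
\Pr_\omega[d_\omega(e_\omega(x))=x]\ge m^{-O(1)} .
\]
For fixed $x$, a circuit of size $m^{O(1)}$ tests this event. By Fact~\ref{fact:hit}, with $M=m^{O(1)}$, it holds for some $\omega$ from $\mathcal H_M$. Let $E(x)$ consist of the index of the first such $\omega$, followed by $e_\omega(x)$; if there is none, let $E(x)$ be all zeros. Let $D$ apply the corresponding $d_\omega$. This code has length $r+O(\log m)=s+O(\log m)$ and can be built in time $m^{O(1)}$.
\end{proof}

\section{Solving Zero-sum Games and Local Search}

Both applications use the fact that Theorem~\ref{thm:online} allows the adversary to see $p_t$. The first is the standard argument of \citet{FS99}.

\begin{proof}[Proof of Theorem~\ref{thm:games}]
Run Algorithm~2 for the row player. On round $t$, let $y_t$ be the column player's best response to $p_t$, and put $f_t=G(\cdot,y_t)$. The row player's best response to the uniform distribution on $y_1,\dots,y_t$ is a leader. Let $\bar p$ be the average of the $p_t$, and let $\bar q$ be uniform on $y_1,\dots,y_T$. Then
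\[
\max_yG(\bar p,y)\ \le\ \frac1T\sum_{t=1}^TG(p_t,y_t)\ \le\ \min_xG(x,\bar q)+\eps .
\]
So neither player gains more than $\eps$ by deviating from $(\bar p,\bar q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pls}]
Run Algorithm~2 with $\eps=\frac12$. On round $t$, let $z_t$ maximize $\phi$ over the support of $p_t$. If $\phi(S(z_t))\le\phi(z_t)$, output $z_t$. Otherwise put $y_t=S(z_t)$, and let $f_t(x)$ be $1$ if $\phi(x)<\phi(y_t)$ and $0$ if not. These losses are $\poly(m)$-explicit. The point with the largest value of $\phi$ among $y_1,\dots,y_t$ has cumulative loss zero, so we can supply it as the leader.

The player has loss $1$ on every completed round. If all $T$ rounds were completed, her average regret would be $1$, contradicting Theorem~\ref{thm:online}. So the procedure outputs a local optimum within the stated time.
\end{proof}

\section{Local Search Along a Line}\label{sec:lines}

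In this section we prove Theorem~\ref{thm:lines}. We may always lengthen a line by repeating its last string, and pad its strings to a common length. The first lemma is the known encoding of a recursion as a line \citep{CHKPRR19,BG20,HMR23}, in the form that we need.

\begin{lemma}\label{lem:stack}
Consider a deterministic recursive procedure whose calls form a complete $k$-ary tree of depth $h\ge1$. Suppose that each of the following takes time at most $\tau$: computing the arguments of the root; executing one call, apart from its recursive calls; and deciding, from the arguments of a call, whether a given string is its return value. Then there is a line of length $k^h$ and cost $(\tau kh)^{O(1)}$ that ends in the return value of the root.
\end{lemma}

\begin{proof}
Number the leaves from $0$ in order of execution. Let $i<k^h$ have base-$k$ digits $i_1,\dots,i_h$. The string $x_i$ consists of $h$ lists. The $g$th list holds the values returned by the first $i_g$ children of the ancestor of leaf $i$ at depth $g-1$. In particular, $x_0$ consists of empty lists. The last string $x_{k^h}$ is the value of the root, and we check it directly.

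To check a proposed $x_i$, descend from the root. Replay each ancestor, replacing each of its first $i_g$ recursive calls by reading the next list entry and testing it. This also produces the arguments of the next ancestor. By induction along the descent, all tests pass if and only if all entries are correct.

To compute $x_{i+1}$, descend in the same way, execute leaf $i$, and append its value to the last list. Whenever a list reaches $k$ entries, replay its ancestor to the end, empty the list, and append the ancestor's value to the preceding list. When the root finishes, output its value.
\end{proof}

This lemma gives the examples mentioned after Theorem~\ref{thm:lines}. A downward self-reduction for a problem in $\mathsf{TFUP}$ is such a procedure, once its tree is completed by calls whose results are ignored. In a unique sink orientation, every face of the cube has exactly one sink. The sink of a face is easy to check, and it is the sink of one of two opposite facets, which gives a recursion with $k=2$. P-matrix linear complementarity reduces to this problem \citep{SW78}.

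\begin{proof}[Proof of Theorem~\ref{thm:lines}]
Fix an input $z$ with $|z|\ge2$, and let $\lambda_0=\lambda(|z|)$. Put $d=|z|+3\lambda_0$, and let $k$ be the least power of two that is at least $d+1$. Let $m_0=|z|^{O(1)}$ be a sufficiently large power of two, bounding $k$ and the cost of the given line. Put $m_j=m_0^{C^j}$, for an integer constant $C\ge2$ chosen below.

We construct lines at levels $j=0,1,\dots$, starting with the given one. The line at level $j$ has cost $m_j$ and length $2^{\lambda_j}\le2^{\lambda_0}$, where $\lambda_j$ depends only on $|z|$ and $j$. All the lines end in the same string, up to padding. For a total problem, we carry out the induction for all inputs of length $|z|$ together.

\emph{The recursion.}
Let $x_0,x_1,\dots$ be the line at level $j$, and put $s=2\log m_j$ and $B=2^s$. If $\lambda_j\le s$, we walk to its end in time $m_j^{O(1)}$ and stop. Otherwise, let $h=\lceil\lambda_j/s\rceil\le2\lambda_j/s$ and extend the line to length $B^h$.

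For $0\le g\le h$ and a multiple $i<B^h$ of $B^g$, we define a procedure $\Jump(g,i,x_i)$ that returns $x_{i+B^g}$. For $g=0$ it calls $\Next$. For $g\ge1$, write $i_b=i+bB^{g-1}$ and consider the set
\[
X_{(z,g,i)}=\{x_{i_b}:1\le b\le B\}.
\]
Its index $(z,g,i)$ fits in $d$ bits, because $B^h\le2^{2\lambda_0}$ and $h\le\lambda_0$. Membership is decided by $B$ calls to $\Chk$. So these sets belong to a family $\theta$ with parameters $d$ and $s$ and time bound $m_j^{O(1)}$.

The program $\pi$ of this family consists of fixed code for the whole construction, together with $|z|$ and $j$ in binary. It rejects malformed indices. The fixed code must know the programs of the lower levels in order to pass them to $\Code$; these differ only in $j$, so the recursion theorem provides them. We will have $j\le\lambda_0+1$, so $2^{|\pi|}\le m_0$ for a suitable $m_0$.

\begin{framed}
\noindent\textbf{Algorithm 3: $\Jump(g,i,x_i)$, for $g\ge1$.}
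\begin{enumerate}[nosep]
\item Start with an empty list. For $b=1,\dots,B$:
\begin{enumerate}[nosep]
\item Run $\Code$ on $\theta$ and the list. Decode every codeword, and test each result with $\Chk(i_b,\cdot)$. If a result passes, it is $x_{i_b}$.
\item Otherwise, obtain $x_{i_b}$ from $\Jump(g-1,i_{b-1},x_{i_{b-1}})$ and append it to the list.
\end{enumerate}
\item Call $\Jump(g-1,i,x_i)$ repeatedly, ignoring the results, until exactly $k$ recursive calls have been made. Return $x_{i_B}$.
\end{enumerate}
\end{framed}

A string is appended only if the current code fails to compress it. The set $X_{(z,g,i)}$ has at most $2^s$ members, so Lemma~\ref{lem:code}(i) applies under $\EasyS$. For a total problem, the induction hypothesis shows that every set of the family has at most $2^s$ members, so Lemma~\ref{lem:code}(ii) applies under $\EasyNP$. In both cases, step~1 makes at most $d+1\le k$ recursive calls. Notice that $k$ depends on neither $B$ nor $j$.

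\emph{The next line.}
The calls of $\Jump(h,0,x_0)$ thus form a complete $k$-ary tree of depth $h$. A code has $Bm_j^{O(1)}$ codewords, so each call does $m_j^{O(1)}$ work of its own. Its return value is tested by $\Chk(i+B^g,\cdot)$. Lemma~\ref{lem:stack} now gives a line of length $k^h$ and cost $m_j^{O(1)}$ with the same last string. The exponent does not depend on $j$, because the constants in Lemma~\ref{lem:code} do not depend on $\theta$. We choose $C$ to be at least this exponent, and take the new line as level $j+1$. Its length satisfies
\[
\lambda_{j+1}=h\log k\ \le\ \frac{2\lambda_j}{s}\log m_0\ =\ \frac{\lambda_j}{C^j}.
\]

\emph{The running time.}
It follows that $\lambda_j\le\lambda_0\,C^{-j(j-1)/2}$. The construction therefore stops at a level $j\le\lambda_0+1$ with $j=O(1+\sqrt{\log\lambda_0})$. Walking along the final line takes time
\[
m_j^{O(1)}=|z|^{O(C^j)}=\exp\big(2^{O(\sqrt{\log|z|})}\big),
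\]
and its last string is the required output.
\end{proof}

\end{document}
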